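# Flow Time Scheduling with Prediction Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm with a prediction portfolio receives $k$ predictions and must compete with the best of them on every instance. In scheduling, such guarantees are known for makespan and completion time. For flow time, the only general method has been to run all $k$ predicted schedules at once, which takes speed $k$. We show that doubly logarithmic speed is enough.

For weighted flow time under arbitrary packing constraints, we give a deterministic non-clairvoyant algorithm that is $(1+\epsilon)$-competitive against the best prediction with speed $O_\epsilon(\log\log k)$, and $O_\epsilon(\log k)$-competitive with speed $1+\epsilon$. In both cases the dependence on $k$ is optimal for deterministic algorithms, and at speeds $s$ in between the optimal ratio is $2^{-\Theta(s)}\log k$. When sizes are known, we allow jobs made of tasks with precedence constraints, and show that the optimal randomized ratio is $(\log k)^{\Theta(1/s)}$. None of these bounds depends on the number of jobs or resources.

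## 1 Introduction

Predictions can make an online algorithm much better than its worst case, but one rarely knows in advance which predictor to trust. Dinitz, Im, Lavastida, Moseley and Vassilvitskii [6] therefore studied *prediction portfolios*, where the algorithm has $k$ predictions and competes with the best one on each instance. They showed that a portfolio costs a factor $O(\log k)$ in fractional load balancing. For total completion time on one machine, it costs little as long as no small set of jobs dominates the objective. They asked how the cost of a portfolio behaves in other problems.

We answer this question for weighted flow time, the total weighted time that jobs spend in the system. This is the standard objective when jobs arrive over time. It is also one where good advice has much to offer: under general resource constraints, no constant speedup makes a deterministic non-clairvoyant scheduler constant competitive [11].

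Flow time resists the usual ways of combining algorithms. A schedule that is slowed down even slightly may build up an unbounded queue. A scheduler that switches to a new prediction inherits jobs which that prediction finished long ago and will never serve again. Finally, if sizes are unknown, the scheduler cannot even observe the costs of the predictions.

**Previous work on combining schedules.** The time sharing method of Purohit, Svitkina and Kumar [15], extended by Lindermayr and Megow [14], runs several schedules side by side. For flow time it needs speed $k$. Dinitz et al. [6], Eliáš et al. [7] and Benomar et al. [4] avoid a linear loss by sampling jobs. Their results concern total completion time on a single machine, with all jobs present at time zero. To our knowledge, no general method was known for flow time with speed below $k$, even for $k=2$.

### 1.1 Our Results and Contributions

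We work in the polytope scheduling model of Im, Kulkarni and Munagala [11], which includes unrelated machines, multidimensional resources, switches and multicommodity flow. As in the load balancing combiner of [6], a prediction is a solution that is revealed online. The predictions run at unit speed, and the algorithm has speed augmentation [13].

**A reduction to few batches.** Section 2 shows that a portfolio lets us replace an arbitrary arrival sequence by $O(\log k)$ batches. We follow a mixture of the predictions and update it by multiplicative weights. At each update we stop using the predictions for all jobs currently in the system, and pass those jobs to a scheduler that uses no predictions. Only $O(\log k)$ updates are needed per guess of the optimum. We then show that $V$ batches can be handled with speed $O(\log V)$, which explains the double logarithm.

**Non-clairvoyant scheduling.** Section 3 gives a deterministic algorithm with ratio $O(\log k/\epsilon^4)$ at speed $1+\epsilon$, ratio $O(1+2^{-\Omega(s)}\log k)$ at speed $s\ge2$, and ratio $1+\epsilon$ at speed $O_\epsilon(\log\log k)$. We prove a lower bound of $2^{-O(s)}\log k$. The best prediction may also be arbitrarily wrong on $q$ jobs, in which case $\log k$ becomes $q+\log k$ in both the upper and the lower bounds.

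**Structured jobs with known sizes.** Section 4 allows each job to be a set of tasks with precedence constraints. We obtain ratio $O(\log k/\epsilon^3)$ at speed $1+\epsilon$, and ratio $O((\log k)^{1/h})$ at speed $O(h)$. We prove a randomized lower bound of $\Omega((\log k)^{1/h})$ at speed $1+h/4$.

With known sizes, every online algorithm can be simulated, so this result combines any $k$ online algorithms as black boxes. The case $k=2$ makes any predicted schedule as robust as a given online algorithm, up to a factor $O(1/\epsilon^3)$, using $\epsilon$ extra speed.

### 1.2 Related Work

Classical combiners for online algorithms include those of Azar, Broder and Manasse [3] and Blum and Burch [5]. Multiple predictions have been studied for covering problems [1] and metrical task systems [2]. These methods need the cost of changing one's mind to be bounded. For flow time at unit speed it is not (Proposition 2.2).

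Without predictions, Im, Kulkarni and Munagala [11] showed that proportional fairness is constant competitive for weighted completion time on every packing polytope. For flow time with $n$ jobs, they gave a logarithmic ratio with logarithmic speed. They also showed that deterministic non-clairvoyant algorithms need speed $\Omega(\sqrt{\log n})$ for a constant ratio. Recently, speed $\Theta(\log D)$ was shown to be necessary and sufficient for a constant non-clairvoyant ratio with $D$ constraints [17]. Constant speed suffices for several structured classes; see [12] and the references there.

Our proofs use the Hedge algorithm [8], proportional fairness [11], the maximum-weight-subset technique of Hall et al. [10], and the makespan adversary of Shmoys, Wein and Williamson [16].

## 2 From $k$ Predictions to $O(\log k)$ Batches

### 2.1 Problem Definition and Predicted Schedules

There are finitely many jobs. Job $j$ has release time $r_j\ge0$, weight $w_j>0$ and size $p_j>0$. The feasible rate vectors form a bounded, downward closed polytope $P$ in the nonnegative orthant, in which every job can receive a positive rate.

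A *speed-$s$ schedule* is a measurable function $z(t)\in sP$ with $z_j(t)=0$ for $t<r_j$. Job $j$ completes at the first time $C_j$ at which it has received service $p_j$. It is *alive* during $[r_j,C_j)$, and any later service is wasted. The objective is
$$\mathrm{cost}(z)=\sum_j w_j(C_j-r_j).$$
Thus cost accrues at a rate equal to the alive weight. By convexity, schedules of speeds $s_1$ and $s_2$ can be run together at speed $s_1+s_2$.

An online algorithm knows the weights of the released jobs and the restriction of $P$ to those jobs. A *clairvoyant* algorithm also knows their sizes. A *non-clairvoyant* algorithm learns $p_j$ only by completing $j$.

A *portfolio* consists of unit-speed schedules $z^1,\dots,z^k$, where $z^\ell(t)$ is revealed at time $t$. For example, $z^\ell$ could be the output of a scheduling algorithm run on the $\ell$th vector of predicted sizes. We write $C_j^\ell\le\infty$ for the completion times of $z^\ell$ on the true instance. A non-clairvoyant algorithm is not told these times.

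**Definition 2.1.** For an integer $q\ge0$, let $\mathrm{BEST}_q$ be the infimum of $\mathrm{cost}(z^*)$ over unit-speed schedules $z^*$ with the following property: for some $\ell^*\in[k]$, we have $C_j^{\ell^*}\le C_j^*$ for all but at most $q$ jobs. We call the exceptions *outliers*.

So $\mathrm{BEST}_0$ is the cost of the best prediction, and $\mathrm{BEST}_q$ decreases to the offline optimum as $q$ grows. The algorithm is given $q$. Logarithms are base 2, and we set
$$\Lambda=q+\lceil\log k\rceil+1.$$

An algorithm is *$c$-competitive* if its expected cost is at most $c\cdot\mathrm{BEST}_q$ plus a constant. For randomized algorithms, the instance and portfolio are fixed in advance. In our upper bounds the additive constant can be made arbitrarily small. Our lower bounds hold for every additive constant, since the weights can be scaled.

Some extra speed is necessary, by an example in the style of Garg and Kumar [9].

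**Proposition 2.2.** *At unit speed, no algorithm has a bounded ratio for $k=2$, even if it is randomized and clairvoyant.*

*Proof.* Jobs $a$ and $b$, of size and weight 1, arrive at time 0 with the constraint $z_a+z_b\le1$. Choose $c\in\{a,b\}$ uniformly, and let $T\ge2$ be an integer. During $[1,T+1)$, a job of size $T^{-2}$ and weight $1/T$ arrives every $T^{-2}$ time units. These small jobs and $c$ have total rate at most 1. One prediction runs $a$ first and the other runs $b$ first. The one that finishes $c$ then runs the other large job alongside the small jobs, for total cost 4.

With probability at least $1/2$, the algorithm has at least half of $c$ left at time 1. The remaining size of $c$ and the small jobs then stays at least $1/2$ until time $T+1$. Hence the alive weight stays at least 1, and the expected cost is at least $T/2$. ∎

### 2.2 Algorithm

We first specify the subroutine that receives the abandoned jobs.

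**Definition 2.3.** A *batch scheduler* is handed jobs online, possibly partly processed, at no more than $V$ distinct times. Let $t_j$ be the handover time of job $j$. Numbers $d_j>0$ are *valid radii* if some unit-speed schedule, which may ignore the handover times, processes every job $j$ in full within $[t_j-d_j,t_j+d_j]$. We call it a *$(V,s,\rho)$-scheduler* if it uses speed $s$ and, for all valid radii,
$$\sum_j w_j(C_j-t_j)\le\rho\sum_jw_jd_j .$$

The scheduler is not told the radii. Our algorithm uses a $(V,s,\rho)$-scheduler $\mathcal B$ with $V\ge\Lambda$, and a $(1,s_0,\rho_0)$-scheduler $\mathcal B_0$. Its other parameters are $\sigma>1$, $\gamma\in(0,1/2]$, $\Gamma\ge2$, and $K,\delta>0$.

Time is divided into *epochs*, and epochs into *phases*. These intervals are closed on the left and open on the right. A job is *fresh* during the phase in which it is released.

Prediction $\ell$ is *behind* on an alive job $j$ if it has so far given $j$ no more service than the algorithm has. This can be observed without knowing $p_j$, and it certifies that $z^\ell$ has not completed $j$. The loss of prediction $\ell$ in a phase is
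$$\mathrm{loss}_\ell=\int_{\text{phase}}\ \sum_{j\text{ fresh and alive}}w_j\cdot\mathbf 1[\ell\text{ is behind on }j]\,dt .$$
Let $A(t)$ be the cost accrued by the algorithm during $[0,t]$.

> **Algorithm 1.** For epochs $e=0,1,2,\dots$:
>
> 1. Set $H=\delta\Gamma^e$, $\Delta=H/K$, and $u_\ell=1$ for all $\ell$. Hand all jobs left from earlier epochs to a new copy of $\mathcal B_0$. Start a new, empty copy of $\mathcal B$. Discard the previous copies.
> 2. Run $V$ phases, each as follows.
>    - (a) Let $\pi_\ell=u_\ell/\sum_{\ell'}u_{\ell'}$. Serve each fresh job $j$ at rate $\sigma\sum_\ell\pi_\ell z^\ell_j(t)$, while $\mathcal B$ and $\mathcal B_0$ run alongside.
>    - (b) When the fresh jobs have accrued cost $\Delta$, end the phase and hand those still alive to $\mathcal B$.
>    - (c) Multiply each $u_\ell$ by $(1-\gamma)^{\mathrm{loss}_\ell/\Delta}$.
> 3. If $A(t)$ reaches $H$ at any point, *abort* the epoch and start the next one.

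### 2.3 Analysis of the Reduction

**Theorem 2.4.** *Let $\sigma\in(1,2]$ and $V=\lceil8\Lambda/(\sigma-1)\rceil$. For suitable $\gamma,\Gamma,K$, Algorithm 1 uses speed $\sigma+s+s_0$ and has competitive ratio*
$$O\!\left(\frac{(1+\rho_0)(1+\rho+\rho_0)}{\sigma-1}\right).$$
*It is deterministic and non-clairvoyant if $\mathcal B$ and $\mathcal B_0$ are.*

Fix $z^*$ and $\ell^*$ as in Definition 2.1, with $c^*=\mathrm{cost}(z^*)<\infty$. Consider any moment in an epoch. Let $A_0$ be the cost accrued before the epoch. Let $\Phi$ be the cost accrued so far in the epoch by jobs while they were fresh. By construction, $A_0\le H/\Gamma$ and $\Phi\le V\Delta$.

**Lemma 2.5.** *Let $c$ be the cost in $z^*$ of the jobs released so far in the epoch. Then*
$$\Phi\le\frac{\sigma}{\sigma-1}\left((1+\gamma)c+\frac{\Lambda\Delta}{\gamma}\right).$$

*Proof.* An alive fresh job has received exactly $\sigma$ times the $\pi$-average of its service under the predictions. By Markov's inequality, the predictions that are behind on it have $\pi$-mass at least $1-1/\sigma$. Sum over the phases $i$ of the epoch, including the current partial phase. This gives
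$$(1-1/\sigma)\Phi\le\sum_i\langle\pi^i,\mathrm{loss}^i\rangle .$$
Every loss lies in $[0,\Delta]$. The guarantee of Hedge [8], which holds for every sequence of such losses, is
$$\sum_i\langle\pi^i,\mathrm{loss}^i\rangle\le\frac{-\ln(1-\gamma)}{\gamma}\sum_i\mathrm{loss}^i_{\ell^*}+\frac{\Delta\ln k}{\gamma}.$$
The first coefficient is at most $1+\gamma$.

Outliers are released in at most $q$ phases, and these contribute at most $q\Delta$ to the loss of $\ell^*$. In the other phases, $\ell^*$ can be behind on a fresh job $j$ only before $C_j^{\ell^*}\le C_j^*$. Hence $\sum_i\mathrm{loss}^i_{\ell^*}\le c+q\Delta$. The lemma follows because $1+\gamma\le1/\gamma$. ∎

The next two lemmas do not depend on how the fresh jobs are served.

**Lemma 2.6.** *The cost accrued so far in the epoch is at most $\rho(\Phi+c^*)$ for jobs held by $\mathcal B$, and at most $\rho_0(A_0+c^*)$ for jobs held by $\mathcal B_0$.*

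*Proof.* The radii $d_j=\max\{t_j-r_j,\ C_j^*-r_j\}$ are valid, as witnessed by $z^*$. The sum $\sum_jw_j(t_j-r_j)$ is at most $\Phi$ over the jobs handed to $\mathcal B$, and at most $A_0$ over the jobs handed to $\mathcal B_0$. Each scheduler's cost so far is at most its final cost if it ran on with no further handovers. Now apply Definition 2.3. ∎

**Lemma 2.7.** *Set $\Gamma=2(1+\rho_0)$ and $K=6(1+\rho+\rho_0)V$. Call an epoch large if $\Lambda\Delta\ge c^*$. A large epoch is never aborted, and the first large epoch has*
$$H\le\max\left\{\delta,\ 12(1+\rho_0)(1+\rho+\rho_0)\frac V\Lambda\,c^*\right\}.$$

*Proof.* In a large epoch, both $\Phi$ and $c^*$ are at most $V\Delta$. By Lemma 2.6,
$$A(t)\le(1+\rho_0)A_0+(1+2\rho+\rho_0)V\Delta\le H/2+H/3<H .$$
If the first large epoch is not epoch 0, its predecessor is not large, so $H<\Gamma Kc^*/\Lambda$. ∎

*Proof of Theorem 2.4.* Take $\gamma=1/2$, and take $\Gamma,K$ from Lemma 2.7. In a large epoch, Lemma 2.5 gives $\Phi\le7\Lambda\Delta/(\sigma-1)<V\Delta$. So the epoch never completes $V$ phases, and it is never aborted. The algorithm therefore never passes the first large epoch, and its total cost is at most that epoch's value of $H$. ∎

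## 3 Non-Clairvoyant Scheduling with Predicted Rates

The following two theorems are our main result.

**Theorem 3.1.** *There is an absolute constant $c_1>0$ such that, for all $\epsilon\in(0,1/2]$ and $s\ge2$, deterministic non-clairvoyant algorithms achieve each of the following against $\mathrm{BEST}_q$:*

- *(a) ratio $O(\Lambda/\epsilon^4)$ with speed $1+\epsilon$;*
- *(b) ratio $O(1+2^{-c_1s}\Lambda)$ with speed $s$;*
- *(c) ratio $1+\epsilon$ with speed $O(\epsilon^{-1}\log(\Lambda/\epsilon))$.*

**Theorem 3.2.** *There is an absolute constant $c_2$ such that every deterministic non-clairvoyant algorithm with speed $s\ge1$ has ratio at least $2^{-c_2s}\Lambda$ against $\mathrm{BEST}_q$. This holds even when all weights are equal.*

### 3.1 Scheduling the Batches

The *proportionally fair* allocation for a job set $S$ is the vector $x\in P$, supported on $S$, that maximizes $\sum_{j\in S}w_j\ln x_j$. Its first-order optimality condition is
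$$\sum_{j\in S}w_j\frac{y_j}{x_j}\le\sum_{j\in S}w_j\qquad\text{for all }y\in P.\tag{1}$$
We apply this allocation separately to groups of jobs of similar age, and serve only the youngest groups.

**Lemma 3.3.** *For every $R>0$ there is a deterministic non-clairvoyant $(V,s,8R)$-scheduler with*
$$s=\begin{cases}96V/R&\text{if }R\ge V,\\ O(1+\log(V/R))&\text{if }1\le R\le V,\\ O((1+\log V)/R)&\text{if }R\le1.\end{cases}$$

*Proof.* Let $b=\lceil R\rceil$. Set $m=V$ if $V\le b$, and $m=\lceil2b(\log(V/b)+4)\rceil$ otherwise.

The *age* of job $j$ at time $t$ is $t-t_j$. For each $i\in\mathbb Z$, split $[2^i,2^{i+1})$ into $b$ equal intervals, called the *cells of class $i$*. A cell is *occupied* if it contains the age of an alive job. At each time, the scheduler serves the $m$ youngest occupied cells, or all of them if there are fewer. For each served cell it computes the proportionally fair allocation $x$ of the cell's jobs and gives them rates $v_j=96x_j/R$.

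This uses speed $96m/R$, which is as claimed. Between consecutive completions and handovers the rates are a measurable function of time, so the schedule is well defined.

Fix valid radii and a time $\tau$ after the last handover. Put $G_j=\min\{C_j,\tau\}-t_j$ and $U_j=[t_j+G_j/2,\ t_j+G_j)$.

**Step 1. Job $j$ is served during at least half of $U_j$.** This is immediate if $m=V$, so assume $V>b$. During $U_j$, the cell of $j$ and all younger cells have classes $i$ with $2^i\le G_j$.

Integrate the number of occupied cells of class $i$ over $U_j$. The result is at most $b|U_j|$. It is also at most $V2^i$, because each batch spends time $2^i$ in class $i$. So the average over $U_j$ of the number of occupied cells no older than that of $j$ is at most
$$\sum_{d\ge0}\min\{b,\ 2V2^{-d}\}\le b(\log(V/b)+4)\le m/2 .$$
By Markov's inequality, $j$ is served on a set $U_j'\subseteq U_j$ of measure at least $G_j/4$. It receives at most $p_j$ service there. By Cauchy–Schwarz,
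$$\int_{U_j'}\frac{dt}{v_j(t)}\ge\frac{G_j^2}{16p_j}.\tag{2}$$

**Step 2. Slow jobs account for at most half of the cost.** Call $j$ *slow* if $G_j>4Rd_j$. Consider a served cell of class $i$ with job set $S$ at time $t$. Let $E$ be the set of slow jobs $j\in S$ with $t\in U'_j$. For $j\in E$ we have $G_j/4<2^i\le G_j$, and hence $d_j<2^i/R$.

The handover times in $S$ differ by at most $2^i/R$. So the schedule witnessing the radii processes all of $E$ within one interval of length $3\cdot2^i/R$. Averaging its rates over this interval shows that $P$ contains the vector $y$ with $y_j=Rp_j/(3\cdot2^i)$ on $E$ and zero elsewhere. For $j\in E$,
$$\frac{y_j}{x_j}=\frac{32p_j}{2^iv_j}\ge\frac{32p_j}{G_jv_j}.$$
Substitute this in (1), sum over the served cells, and integrate up to time $\tau$. We get
$$32\sum_{j\text{ slow}}\frac{w_jp_j}{G_j}\int_{U'_j}\frac{dt}{v_j(t)}\le\sum_jw_jG_j .$$
By (2), the left side is at least $2\sum_{j\text{ slow}}w_jG_j$. Therefore
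$$\sum_jw_jG_j\le2\sum_{j\text{ not slow}}w_jG_j\le8R\sum_jw_jd_j .$$
Letting $\tau\to\infty$ completes the proof. ∎

### 3.2 Analysis of the Combined Algorithm

*Proof of Theorem 3.1.* **(a)** Apply Theorem 2.4 with $\sigma=1+\epsilon/3$, so that $V=O(\Lambda/\epsilon)$. Give each batch scheduler speed $\epsilon/3$. Lemma 3.3 provides $\rho=O(\Lambda/\epsilon^2)$ and $\rho_0=O(1/\epsilon)$. The ratio is $O(\Lambda/\epsilon^4)$.

**(b)** By part (a), we may assume that $s$ exceeds a large constant. Take $\sigma=2$ and $s_0=1$, so that $V=8\Lambda$ and $\rho_0=O(1)$. With the remaining speed $s-3$, the second case of Lemma 3.3 gives $\rho=O(1+2^{-c_1s}V)$. Apply Theorem 2.4.

**(c)** We may assume $\epsilon\le1/20$. Run Algorithm 1 with
$$\sigma=\Gamma=1/\epsilon,\qquad\gamma=\rho=\rho_0=\epsilon,\qquad V=K=\lceil\Lambda/\epsilon^3\rceil .$$
By Lemma 3.3, the speed is $O(\epsilon^{-1}\log(\Lambda/\epsilon))$. Since $V\Delta=H$, an epoch now ends exactly when $A(t)$ reaches $H$.

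Fix a time $t$, let $e$ be its epoch, and write $A=A(t)$. If $e=0$ then $A\le\delta$. Otherwise $\delta\Gamma^{e-1}\le A$. So the cost before epoch $e-1$ is at most $\epsilon A$, and $\Lambda\Delta/\gamma\le\epsilon A$ in both epoch $e-1$ and epoch $e$. Disjoint sets of jobs are released in these two epochs. Applying Lemmas 2.5 and 2.6 to both gives
$$A\le\epsilon A+\frac{(1+\epsilon)c^*+2\epsilon A}{1-\epsilon}+4\epsilon(A+c^*).$$
Thus $A\le(1+O(\epsilon))c^*$. Since $t$ was arbitrary, rescaling $\epsilon$ proves the claim. ∎

### 3.3 A Matching Lower Bound

We use a version of the makespan adversary of [16]. As in [11], we repeat it to obtain a bound for flow time.

*Proof of Theorem 3.2.* Let $L=\lceil8s\rceil$. A *block* has $n_i=4^{L-1-i}$ jobs of size $2^i$ for each $i=0,\dots,L-1$, for a total of $N<4^L$ jobs. Which job has which size is hidden. Let $Q\subseteq\mathbb R^N_{\ge0}$ be the downward closure of the convex hull of all permutations of this size vector.

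Release $V$ blocks of unit-weight jobs at times $0,1,\dots,V-1$, and let
$$P=\Big\{(\lambda_1x_1,\dots,\lambda_Vx_V):\ x_a\in Q,\ \lambda_a\ge0,\ \textstyle\sum_a\lambda_a\le1\Big\}.$$
A schedule that knows the sizes finishes each block in one time unit, for cost $VN$. Choose
$$V=\max\left\{\left\lfloor\frac{\log k}{N\log L}\right\rfloor,\ \left\lfloor\frac qN\right\rfloor\right\}.$$
If the first term is the maximum, the portfolio can contain this schedule for each of the at most $L^{NV}$ assignments of sizes. If the second is the maximum, every job can be an outlier. In either case the portfolio does not depend on the true assignment, and $\mathrm{BEST}_q\le VN$.

At each time the algorithm gives block $a$ a rate vector in $\lambda_a(t)Q$, where $\sum_a\lambda_a(t)\le s$. Call $\int\lambda_a(t)\,dt$ the *effort* spent on block $a$.

The adversary treats each block in stages $i=0,\dots,L-1$. In stage $i$, it declares a job complete when its service reaches $2^i$, until $n_i$ jobs have been declared complete. Ties are broken arbitrarily.

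At the start of stage $i$, every alive job has received at most $2^{i-1}$ service. So the stage requires total service at least $n_i2^{i-1}$. At most $\sum_{i'\ge i}n_{i'}$ jobs of the block are alive, and a point of $Q$ gives them total rate at most
$$\sum_{i'\ge i}n_{i'}2^{i'}\le2n_i2^i .$$
Each stage therefore takes effort at least $1/4$, and each block takes effort at least $L/4\ge2s$.

By time $t<V$, at least $t$ blocks have arrived and at most $t/2$ have finished. The algorithm pays at least $V^2/4$, so its ratio is at least $V/(4N)$. If $V\ge1$, this is $2^{-O(s)}\Lambda$. If $V=0$, then $\Lambda\le2^{O(s)}$, and the claim follows from the ratio $1/s$ forced by a single job. ∎

## 4 Scheduling Structured Jobs with Known Sizes

### 4.1 Problem Definition

A *structured job* is a finite, nonempty set of tasks with acyclic precedence constraints among them. Each task has a positive size and its own coordinate in $P$. Service to a task counts only after its predecessors have completed, and the job completes when all its tasks have. The whole job is revealed at its release time. Coflows are an example with no precedence constraints. All other definitions are unchanged.

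We use the following monotonicity property, which follows by induction along the precedence order. Suppose a piece of schedule completes a job from scratch. Then executing that piece in order completes the job even if we change its speed, interrupt it, or give the job other service as well.

**Theorem 4.1.** *For structured jobs, randomized clairvoyant algorithms achieve each of the following against $\mathrm{BEST}_q$:*

- *(a) ratio $O(\Lambda/\epsilon^3)$ with speed $1+\epsilon$, for every $\epsilon\in(0,1]$;*
- *(b) ratio $O(\Lambda^{1/h})$ with speed $6h+9$, for every integer $h\ge1$.*

These algorithms solve offline scheduling problems exactly, and we make no claim about their running time.

**Theorem 4.2.** *Let $h\ge1$ be an integer with $(\log k)^{1/h}\ge600$. Every randomized clairvoyant algorithm with speed at most $1+h/4$ has ratio $\Omega((\log k)^{1/h})$ against the best prediction. This holds with equal weights and no precedence constraints. If every job is a single task, the ratio is $\Omega((\log k)^{1/h}/h)$.*

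All hidden constants are absolute. So for structured jobs, speed $\Theta(\log\log k)$ is necessary and sufficient for a constant ratio against the best prediction.

Theorem 4.2 also limits what randomization and clairvoyance can add to Theorem 3.1. With single-task jobs, the ratio is still $\Omega(\log k)$ at speed $5/4$, and a constant ratio needs speed $\Omega(\log\log k/\log\log\log k)$.

### 4.2 Algorithm and Analysis

Both parts of the algorithm must change to respect precedence constraints. The batch scheduler now uses maximum-weight subsets, as in [10].

**Lemma 4.3.** *For structured jobs, there is a deterministic clairvoyant $(V,s,O(V/s))$-scheduler for every $s\in(0,1]$. There is also a $(V,6h+7,O(V^{1/h}))$-scheduler for every integer $h\ge1$.*

*Proof.* In the first case, set $R=2$ and $\kappa=7V/s$. In the second, set $R=\max\{2,V^{1/h}\}$, $\kappa=1$ and $s=6h+7$.

For $i\in\mathbb Z$, the *level-$i$ windows* are the intervals $[aR^i,(a+1)R^i)$ with $a\in\mathbb Z$. When a window ends, consider the alive jobs that were handed over during it. Choose a maximum-weight subset that some unit-speed schedule of length $3R^i$ completes from scratch. If the subset is nonempty, this schedule becomes a *level-$i$ request*. Every job needs positive time, so only finitely many requests are created before any given time. The scheduler executes pending requests preemptively at speed $s$, lowest level first, and oldest first within a level.

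We claim that each level-$i$ request finishes within time $\kappa R^i$. Suppose one does not, and go back to the start of the period during which requests of level at most $i$ have been continuously pending. We obtain an interval of length $D\ge\kappa R^i$ that is spent entirely on such requests, all created within the interval.

At level $i'\le i$ there are at most $V$ requests in total, and at most $2D/R^{i'}$ of them are created in the interval. Hence
$$sD\le3\sum_{i'\le i}\min\{2D,\ VR^{i'}\}.$$
In the first case, the right side is at most $6VR^i\le6sD/7$. In the second case, the top $h$ levels contribute at most $6hD$, and the other levels contribute at most $6VR^{i-h}\le6D$. Both cases give a contradiction, which proves the claim.

In each level-$i$ window, the alive jobs with $d_j\le R^i$ form an eligible subset. So the jobs with $C_j-t_j>(\kappa+1)R^i$ have total weight at most that of the jobs with $d_j>R^i$. Summing over the levels,
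$$\sum_jw_j(C_j-t_j)\le(\kappa+1)\sum_jw_j\sum_{i:\,R^i<d_j}(R^{i+1}-R^i)\le(\kappa+1)R\sum_jw_jd_j .$$
This gives both bounds. ∎

*Proof of Theorem 4.1.* Run Algorithm 1 with $\Gamma,K$ as in Lemma 2.7 and $V=9\Lambda+3\lceil\log(2\Gamma)\rceil$. Change the treatment of fresh jobs as follows.

At the start of a phase, draw one prediction $\ell$ from $\pi$, and serve the fresh jobs according to $z^\ell$ at unit speed. For each $\ell'$, let $\tau_{\ell'}\le\infty$ be the time at which $z^{\ell'}$ has accrued cost $\Delta$ on the jobs released since the phase began. The phase ends at $\tau_\ell$, unless the epoch is aborted first. When it ends, halve $u_{\ell'}$ for every $\ell'$ with $\tau_{\ell'}\le\tau_\ell$. This update can be computed online because sizes are known.

Condition on the history up to the start of a large epoch. Given the start of a phase, the times $\tau_{\ell'}$ are fixed. If $\ell$ and $\ell'$ are independent draws from $\pi$, then $\Pr[\tau_{\ell'}\le\tau_\ell]\ge1/2$ by symmetry. Let $Z_i$ be $\sum_\ell u_\ell$ after $i$ phases, or zero if the epoch does not complete $i$ phases. Then $\mathbb E[Z_i]\le\frac34\mathbb E[Z_{i-1}]$, so $\mathbb E[Z_V]\le k(3/4)^V$.

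Whenever $u_{\ell^*}$ is halved, either an outlier was released in the phase, or the jobs released in the phase cost at least $\Delta$ in $z^*$. This happens at most $q+c^*/\Delta\le2\Lambda$ times. So $Z_V\ge4^{-\Lambda}$ if the epoch completes $V$ phases. By Markov's inequality, this event has probability at most
$$k\,4^{\Lambda}(3/4)^V\le 8^\Lambda\, 2^{-V/3}\le\frac1{2\Gamma}.$$

Large epochs are never aborted, by Lemma 2.7. Let $H^*$ be the value of $H$ for the first large epoch. The expected cost is at most $\sum_{i\ge0}(2\Gamma)^{-i}\Gamma^iH^*=2H^*$. The ratio is therefore
$$O\big((1+\rho_0)(1+\rho+\rho_0)V/\Lambda\big).$$

For (a), give each batch scheduler speed $\epsilon/2$. Then $\rho_0=O(1/\epsilon)$, $V=O(\Lambda+\log(1/\epsilon))=O(\Lambda/\sqrt\epsilon)$ and $\rho=O(V/\epsilon)$. The ratio is $O(\Lambda/\epsilon^3)$.

For (b), give $\mathcal B_0$ speed 1 and $\mathcal B$ speed $6h+7$. Then $\rho_0=O(1)$, $V=O(\Lambda)$ and $\rho=O(\Lambda^{1/h})$. ∎

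### 4.3 A Matching Lower Bound

In our instance, the best prediction works on jobs of $h+1$ different time scales simultaneously. The algorithm learns how to overlap these jobs only when it is too late to do so.

*Proof of Theorem 4.2.* By Yao's principle, it suffices to consider a deterministic algorithm on a random instance. Set
$$M=50h,\qquad R=\left\lfloor\frac1{50}\left(\frac{\log k}{2\log M}\right)^{1/h}\right\rfloor,\qquad B=50R,\qquad T=B^{h+1}.$$
Since $(2\log M)^{1/h}\le12$, we have $R\ge1$ and $R=\Omega((\log k)^{1/h})$.

**The instance.** For $i=0,\dots,h$, the *nodes of level $i$* are the intervals $[aB^i,(a+1)B^i)\subseteq[0,T)$ with $a\in\mathbb Z$. Node $I$ is a unit-weight job released at its left endpoint $r_I$. We write $m_I$ for its midpoint.

A node of level 0 has one task of size 1, which we call *critical*. A higher node $I$ has $M$ tasks of size $|I|/2$. One of them, chosen uniformly and independently, is critical.

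A set $X$ of tasks is a *configuration* if the nodes with tasks in $X$ form a chain under inclusion, and every two such nodes $J\subsetneq I$ satisfy the following rules.

- If $J$ lies in the left half of $I$, then $X$ contains only one task of $I$.
- If $J$ lies in the right half of $I$, then $X$ does not contain the critical task of $I$.

Subsets of configurations are configurations. Let $P$ be the convex hull of their indicator vectors.

**The portfolio.** There is one prediction for each guess of all the critical tasks. This requires at most $M^{2B^h}\le k$ predictions. At time $t$, a prediction runs the level-0 node containing $t$. For each higher node $I$ containing $t$, it runs the guessed task if $t<m_I$, and the other $M-1$ tasks if $t\ge m_I$. It idles from the first midpoint $m_I$ at which its guess for $I$ is wrong.

These schedules are feasible. The correct one finishes every node at its right endpoint, for cost $(h+1)T$. Everything the algorithm sees up to time $t$ depends only on the critical tasks of nodes with $m_I\le t$.

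**The algorithm's progress.** Let $s=1+h/4$. Write the algorithm's rate vector at time $t$ as $s$ times the expected indicator vector of a random configuration $X_t$ of released tasks. Choose this representation using only what the algorithm has seen.

Call a node $I$ of positive level *lucky* at time $t$ if $r_I\le t<m_I$ and the only task of $I$ in $X_t$ is its critical task. At most $h$ nodes of positive level satisfy the first condition, and their critical tasks are independent of $X_t$. So the expected number of lucky nodes is at most $h/M=0.02$.

Call a level-$i$ node $I$ *safe* if the open interval $(r_I,\ r_I+R|I|)$ contains no multiple of $B^{i+1}/2$. Of the $25R$ nodes between two consecutive multiples, at most $R$ are unsafe. Hence the critical tasks of safe nodes have total size at least $0.96(1+h/2)T$. Call such a task *timely* during $[r_I,\ r_I+R|I|)$. This interval lies inside $[0,T)$.

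Suppose $X_t$ contains timely tasks. Let $J$ be the smallest of their nodes, and let $I$ be any other. The critical task of $I$ is in $X_t$, so $J$ lies in the left half of $I$, and $X_t$ contains no other task of $I$. Moreover, $m_I$ is a multiple of $B|J|/2$ that exceeds $r_J$. Since $J$ is safe, $m_I\ge r_J+R|J|>t$. Thus $I$ is lucky.

So $X_t$ contains at most $1.02$ timely tasks in expectation. The expected service given to tasks while they are timely is at most
$$1.02\,sT\le0.85(1+h/2)T .$$
It follows that the critical tasks that are unfinished at time $r_I+R|I|$ have expected total size at least $0.11(1+h/2)T\ge(h+1)T/20$. Each of them stays in the system for at least $R$ times its size. The expected cost is thus at least $R(h+1)T/20$, and the ratio is at least $R/20$.

Finally, make every task a separate unit-weight job. The same lower bound on the algorithm's cost holds, and the correct prediction costs at most $M(h+1)T$. The ratio is at least $R/(20M)$. ∎

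## 5 Conclusion

For weighted flow time, a portfolio of $k$ predicted schedules can be paid for in two ways: with a factor $\Theta(\log k)$ in the objective at speed $1+\epsilon$, or with speed $\Theta(\log\log k)$ at a constant ratio. Both come from the fact that a portfolio reduces an arbitrary arrival sequence to logarithmically many batches.

Two questions remain open. For randomized algorithms with single-task jobs, our bounds on the required speed differ by a factor of $\log\log\log k$. Also, our non-clairvoyant algorithm must be able to see the rates of each prediction without running it. This excludes policies that react to the completion of jobs of unknown size, such as predicted priority orders. It would be interesting to determine the cost of a portfolio of such policies.
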